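# What Randomly Initialized EM Learns About a Linear Dynamical System

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation Maximization (EM) is the standard algorithm for fitting Linear Dynamical System models (LDSs). Predictive models and their moment estimators are motivated largely by its failures, but for LDSs the evidence of those failures has been experimental. We follow EM from a random start, with all parameters updated, through superpolynomially many iterations. When the short-range correlations of the data are weak, we prove that EM fits them and ignores everything else. It therefore learns a random $n$-dimensional system whose memory is no longer than that of the start, with error at most $1/t$ per observation after $t\le\exp(n^c)$ iterations. On a simple seasonal system of dimension $d$, however, it does essentially no better than white noise for $\exp(d^c)$ iterations, even with infinite data, extra hidden states and many restarts. The Consistent-Estimation algorithm for Predictive Linear-Gaussian models learns that same system from polynomially many traces.

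## 1 INTRODUCTION

Linear Dynamical System models, or Kalman filter models, explain a time series by a hidden state with linear dynamics and Gaussian noise. Their parameters are commonly fitted by EM (Shumway & Stoffer, 1982; Ghahramani & Hinton, 1996).

Rudary, Singh, and Wingate (2005) proposed an alternative without hidden state, the Predictive Linear-Gaussian model (PLG). They proved that their Consistent-Estimation (CE) algorithm converges to the true parameters as the number of traces grows, under a rank condition. They also observed that its advantage over EM grew with the dimension and with the amount of data. Later spectral methods are motivated by the same contrast (e.g., Hefny, Downey, & Gordon, 2015).

The EM side of this comparison has lacked a theorem. Hazan, Singh, and Zhang (2017) describe guarantees for EM on LDSs as a long-standing challenge. General finite-sample guarantees for EM are local (Balakrishnan, Wainwright, & Yu, 2017). For Gaussian mixtures, Jin et al. (2016) proved that randomly initialized EM fails because of bad local maxima. That explanation does not transfer readily: for a stationary scalar ARMA process of known orders, the limiting likelihood has no spurious local maximum (Åström & Söderström, 1974).

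We identify a different obstacle, a plateau that EM reaches in one iteration and stays on for superpolynomially long. Our analysis gives both a convergence guarantee and a superpolynomial lower bound for randomly initialized EM on LDSs. We know of no earlier result of either kind. The lower bound separates EM from CE on a single explicit family of systems.

The closest earlier work concerns recurrent networks with observed inputs. Distant lags produce small gradients (Bengio, Simard, & Frasconi, 1994). Li, Han, E, and Li (2021) deduce long plateaus for gradient flow started where the short-memory part of the target is already fitted. Emami et al. (2021) find a bias toward short memory in the infinite-width "lazy" regime (Chizat, Oyallon, & Bach, 2019). Our start does not fit the data and our dimension is finite, so we must control the drift of the parameters over times far larger than any power of the dimension.

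## 2 THE LDS MODEL AND THE EM ALGORITHM

An $n$-dimensional LDS with scalar observations has parameters $\theta=(A,H,Q,R,m,P)$ and evolves by

$$X_0\sim\mathcal N(m,P),\qquad X_{i+1}=AX_i+W_i,\qquad Y_i=HX_i+V_i,$$

with independent noises $W_i\sim\mathcal N(0,Q)$ and $V_i\sim\mathcal N(0,R)$. A *trace* is the vector $Y=(Y_0,\dots,Y_{N-1})^T$. We denote its mean and covariance under the model by $\mu(\theta)$ and $\Sigma(\theta)$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

**Data** The learner receives $K$ independent traces. Let $\bar y$ and $S$ be the averages of $Y$ and $YY^T$ over them, and let $\mathcal L(\theta)$ be the average log-likelihood. We allow $K=\infty$, in which case averages are true expectations. The *error* of a model is its expected loss of log-likelihood on a fresh trace, that is, $\mathrm{KL}(\text{true law}\,\|\,\text{model})$.

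**EM** An iteration computes the posterior of the hidden states under $\theta_t$. It then maximizes the expected complete-data log-likelihood over all six parameters to obtain $\theta_{t+1}$. Both steps are exact (see Appendix A.1).

**The Random Start** Fix any $\lambda\in(0,1)$, $h>0$ and $R_0>0$, and put $q=1-\lambda^2$. Let $U$ be an $n\times n$ matrix that either has independent $\mathcal N(0,1/n)$ entries or is a uniformly random orthogonal matrix. Let $H$ be any row of length $h$ chosen independently of $U$. EM starts from

$$\theta_0=(\lambda U,\;H,\;qI,\;R_0,\;0,\;I).\tag{1}$$

Thus $A$ has spectral radius about $\lambda$, and each state coordinate has variance about one at all times. Below, "large" means larger than a constant depending on the fixed scalars $\lambda,h,R_0$ (and $\lambda_*,h_*$ in Theorem 2).

## 3 WHAT EM LEARNS

We first separate the correlations that EM can see from those it cannot. Fix an integer $L$ and tolerances $\epsilon,\tau$, and let $\kappa=\sqrt\lambda$. For $a\in\mathbb R^L$ and symmetric $b\in\mathbb R^{L\times L}$, indexed from zero and extended by zeros, define the $N\times N$ matrices

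$$(\mathcal T_1a)_{ij}=\lambda^{|i-j|}a_{|i-j|},\qquad(\mathcal T_2b)_{ij}=\lambda^{i+j}b_{ij}.$$

The first is a stationary term and the second an initial transient.

**Definition 1** *The data have short-range part $\Sigma_*=I+\mathcal T_1a_*+\mathcal T_2b_*$ if $|a_*|,|b_*|\le\epsilon$ and, for all $i,j$,*

$$|S_{ij}-(\Sigma_*)_{ij}|\le\tau\kappa^{-|i-j|},\qquad|\bar y_i|\le\tau\kappa^{-i}.$$

The definition permits correlations of order one at lags beyond a multiple of $\log(1/\tau)$. Unit variance is only a choice of units, since $h$ and $R_0$ are arbitrary.

**Theorem 1** *There is an absolute constant $\alpha$ with the following property. Let $L$ be large, and let*

$$\epsilon=L^{-\alpha},\qquad n\ge\epsilon^{-10},\qquad N\ge\epsilon^{-1},\qquad\kappa^L\le\tau\le\epsilon,\qquad T=\lfloor\epsilon/\tau\rfloor.$$

*With probability at least $1-\exp(-n^{1/3})$ over the start, for all data with short-range part $\Sigma_*$,*

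$$\|\Sigma(\theta_t)-I\|+|\mu(\theta_t)|\le 1/L\quad\text{for }1\le t\le T,\tag{2}$$

$$\sum_{t=1}^T\Big(|\Sigma(\theta_t)-\Sigma_*|^2+|\mu(\theta_t)|^2\Big)\le N/L.\tag{3}$$

The proof is in Appendices A.1–A.4. A large random matrix acts on $H,HA,HA^2,\dots$ like a delay line, so the initial model emits nearly white noise. The first iteration corrects the variance of that noise and produces another delay line. From there, a unit change in the parameters moves the covariance at lag $k$ by only about $\lambda^k$, and distant correlations exert almost no force.

The difficulty lies in the short lags. Their residuals decay at rates spread over exponentially many scales, so there is no uniform contraction to prevent drift. We show that every error in a linearized description of EM is either negligible or small *relative to the current force*. A suitable $\ell_1$ norm of the residuals then bounds the total distance traveled.

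## 4 TEST SYSTEMS AND RESULTS

In this section $c>0$ is an absolute constant. The proofs are in Appendix A.5.

**Random Systems** Draw the true system as in (1), with constants $\lambda_*\in(0,1)$, $h_*\in(0,1)$ and observation noise $1-h_*^2$.

**Theorem 2** *Let $\lambda_*\le\lambda$, let the system and the model have the same large dimension $n$, and let $N\ge n$ and $K=\infty$. With probability at least $1-2\exp(-n^{1/3})$, the error of $\theta_t$ is at most $N/t$ for all $1\le t\le\exp(n^c)$.*

**Seasonal Systems** Let $\mathsf C$ be the cyclic shift on $\mathbb R^d$, given by $(\mathsf Cx)_j=x_{j+1}$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. The *seasonal system* of period $d$ has

$$A=2^{-1/d}\mathsf C,\quad Q=(1-4^{-1/d})I,\quad H=\mathbf e_1^T/\sqrt2,\quad R=\tfrac12,\quad m=\mathbf e_d/\sqrt2,\quad P=I-mm^T.$$

Its observability matrix has condition number at most 2. Since $\mathrm E[X_iX_i^T]=I$ for all $i$, we have, for $l\ge1$,

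$$\mathrm E[Y_i^2]=1,\qquad\mathrm E[Y_iY_{i+ld}]=2^{-l-1},\qquad\mathrm E[Y_{ld-1}]=2^{-l-1+1/d}.\tag{4}$$

All other first and second moments vanish.

**Theorem 3** *Let $d$ be large. Run EM with any model dimension $n\ge d$ on $K\le\infty$ traces of the seasonal system, of any length $N\ge2d$. With probability at least $1-2\exp(-d^{1/3})$, the error of $\theta_t$ is at least $N/100$ for all*

$$1\le t\le\min\Big\{\exp(d^c),\;d^{-1}\sqrt{K/\log N}\Big\}.$$

**Theorem 4** *Let $d$ be large, $N\ge2d$ and $K\ge N^7$. On the same data, with probability at least $1-\exp(-d^{1/3})$, CE returns a $d$-dimensional PLG that is valid for traces of length $N$ and has error at most $N^7/K$.*

Consider the protocol of Rudary et al., in which $n=d$ and $N=10n$. Give EM any polynomial budget of iterations and restarts. By a union bound, once $K$ exceeds a suitable polynomial in $n$, every run has error at least $n/10$ with high probability. The error of CE tends to zero as $K$ grows. Thus EM with a polynomial budget is not a consistent estimator in high dimension, even on a system where CE has polynomial sample complexity.

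**Caveats** These results are asymptotic and $c$ is small, so they do not account for the particular experiments of Rudary et al., where $n\le8$. Theorem 3 bounds a waiting time and does not say that EM never escapes. Its dependence on $K$ leaves open that sampling noise helps EM on small data sets. The systems in Theorem 2 are themselves nearly white, so that theorem concerns the accurate recovery of a weak signal. Finally, the proof uses the relation $Q=(1-\lambda^2)P$ in (1), and it requires $\lambda$ to stay fixed as $n$ grows.

## 5 CONCLUSION AND FUTURE WORK

We have described randomly initialized EM over superpolynomially many iterations, on data with weak short-range correlations. During this time it fits correlations that decay at least as fast as the memory of its start, and it ignores distant ones however strong they are. CE reads a whole window of observations directly and has no such blind spot on the seasonal system.

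Three questions remain. One is whether the waiting time is exponential in $d$ when $n=d$; Appendix A.5 shows that it is when $n$ and $N$ are polynomially larger. Another is whether the plateau persists under strong short-range correlations. The third is whether a start with $\lambda=1-O(1/n)$ makes EM efficient on seasonal systems.

## A APPENDIX

### A.1 The EM Update Equations

In A.1–A.4 we assume the hypotheses of Theorem 1 and put $\rho=\sqrt\epsilon$. We write $\tilde O(x)$ for a quantity of norm at most $L^\beta x$, where $\beta$ is an absolute constant **that does not depend on $\alpha$**. Constants depending on $\lambda,h,R_0$ are absorbed by taking $L$ large. Only finitely many exponents $\beta$ occur. We choose $\alpha$ last, so that each $\tilde O(\rho)$ is below any fixed power of $1/L$ that we need.

For $N\times N$ matrices define

$$\|F\|_\kappa=\sum_k\kappa^{-|k|}\max_i|F_{i,i+k}|,\quad\|F\|_+=\sum_{i,j}\kappa^{-|i-j|}|F_{ij}|,\quad\|F\|_-=\max_{i,j}\kappa^{|i-j|}|F_{ij}|.$$

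A vector is treated as a single column with index $j=0$. We have

$$\|F\|_-\le\|F\|\le\|F\|_\kappa\le\|F\|_+\le N\|F\|_\kappa,\qquad|\mathrm{tr}(F^TF')|\le\|F\|_-\|F'\|_+.$$

By the triangle inequality for $|i-j|$, multiplication by $F$ increases each of the three weighted norms by a factor of at most $\|F\|_\kappa$.

Split a parameter direction as $\Delta=(\Delta_1,\Delta_2)$, where $\Delta_1$ changes $(A,H,Q,R)$ and $\Delta_2$ changes $(m,P)$. Split the gradient likewise into $\nabla_1,\nabla_2$. A dot denotes the derivative along $\Delta$. Put

$$\Omega=\Sigma^{-1}(S-\bar y\mu^T-\mu\bar y^T+\mu\mu^T-\Sigma)\Sigma^{-1},\qquad u=\Sigma^{-1}(\bar y-\mu).$$

Differentiating the Gaussian log-likelihood gives

$$\dot{\mathcal L}=\tfrac12\mathrm{tr}(\Omega\dot\Sigma)+u^T\dot\mu.\tag{5}$$

Let $\hat{\mathrm E}$ be the posterior expectation averaged over the data, and let $C_\xi=\mathrm{Cov}[\xi,Y]$ under the model. Gaussian conditioning gives

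$$\hat{\mathrm E}[\xi\xi'^T]=\mathrm E[\xi\xi'^T]+C_\xi\Omega C_{\xi'}^T+\mathrm E[\xi](C_{\xi'}u)^T+(C_\xi u)\mathrm E[\xi']^T.\tag{6}$$

The M-step consists of three regressions. Let the coefficient, noise covariance, regressor, noise and number of terms be

$$(\Theta,G,\xi,\omega,M)=(A,Q,X_i,W_i,N-1),\quad(H,R,X_i,V_i,N),\quad\text{or}\quad(m,P,1,X_0-m,1).$$

A bar denotes $\hat{\mathrm E}$ averaged over the $M$ terms, and $\Psi=\overline{\xi\xi^T}$. The updated values are

$$\Theta^+=\Theta+\overline{\omega\xi^T}\,\Psi^{-1},\qquad G^+=\overline{\omega\omega^T}-(\Theta^+-\Theta)\,\overline{\xi\omega^T}.\tag{7}$$

The score is the posterior mean of the complete-data score. Therefore

$$\overline{\omega\xi^T}=G\,\nabla_\Theta\mathcal L/M,\qquad\overline{\omega\omega^T}=G+2G(\nabla_G\mathcal L)G/M.\tag{8}$$

This is the familiar view of EM as preconditioned gradient ascent (Xu & Jordan, 1996).

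### A.2 Delay Lines

**Definition 2** *A parameter $\theta^\circ$ is a delay line if $m=0$ and there are orthonormal rows $v_0,\dots,v_{2L}$ and positive numbers $h',\lambda_j,q_j,p_j$ such that:*

- *$H=h'v_0$, and $v_jP=p_jv_j$ for $j\le2L$;*
- *$v_jA=\lambda_jv_{j+1}$, $v_jQ=q_jv_j$ and $p_j=\lambda_j^2p_{j+1}+q_j$ for $j<2L$;*
- *$h'$, $R$, the eigenvalues of $P$ and $Q$, and the numbers $\lambda^{-j}\lambda_0\cdots\lambda_{j-1}$ lie in $[1/L,L]$;*
- *$\|A^j\|\le L^6\lambda^j$ for $j\le L$.*

*Its variance is $\nu=h'^2p_0+R$.*

For $\theta$ near $\theta^\circ$, let $\Pi=\sum_{l\ge0}A^lQ(A^l)^T$ and $w_j=\lambda^{-j}HA^j$. Then

$$\Sigma_{ij}=\lambda^{|i-j|}w_{|i-j|}\Pi w_0^T+R\delta_{ij}+\lambda^{i+j}w_i(P-\Pi)w_j^T,\qquad\mu_i=\lambda^iw_im.$$

For indices below $L$ define

$$a_k=w_k\Pi w_0^T+(R-1)\delta_{k0},\qquad b_{ij}=w_i(P-\Pi)w_j^T,\qquad e_i=w_im.$$

Let $\hat\mu_i=\lambda^ie_i$ for $i<L$, and $\hat\mu_i=0$ otherwise. Thus

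$$\Sigma=I+\mathcal T_1a+\mathcal T_2b+Z_1+Z_2,\qquad\mu=\hat\mu+z,$$

where $Z_1,Z_2,z$ collect the omitted stationary, transient and mean terms. Neither $a$ nor $Z_1$ depends on $(m,P)$. Put $\bar\lambda=\lambda(2L^6)^{1/L}$.

**Lemma 1** *Let $\theta^\circ$ be a delay line of variance $\nu$.*

1. *Within distance $L^{-9}$ of $\theta^\circ$, we have $\|A^j\|=\tilde O(\bar\lambda^j)$ for all $j$. Also $\|\Pi\|,a,b,e$ are $\tilde O(1)$, while $\|Z_1\|_\kappa,\|Z_2\|_+,\|z\|_+$ are $\tilde O(\kappa^L)$. The same bounds hold for their first and second derivatives in unit directions.*
2. *At $\theta^\circ$, $w_i\Pi w_j^T=|w_i|^2p_i\delta_{ij}+\tilde O(\kappa^L)$ for $i,j<L$. Hence $a-(\nu-1,0,\dots,0)$, $b$ and $e$ are $\tilde O(\kappa^L)$.*
3. *At $\theta^\circ$, the Jacobians $J_1=\partial a/\partial(A,H,Q,R)$ and $J_2=\partial(b,e)/\partial(m,P)$ have right inverses of norm $\tilde O(1)$.*

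*Proof.* Suppose $\|A^j\|\le B\lambda^j$ for $j\le L$, and $\|A'-A\|\le\lambda/(2BL)$. Induction with

$$A'^j=A^j+\sum_{i<j}A^i(A'-A)A'^{\,j-1-i}\tag{9}$$

gives $\|A'^j\|\le2B\lambda^j$ for $j\le L$. By submultiplicativity, $\|A^j\|\le2L^6\bar\lambda^j$ for all $j$ on the *complex* ball of radius $L^{-8}$ about $\theta^\circ$.

For large $L$ we have $\bar\lambda/\kappa\le\sqrt\kappa$ and $(\bar\lambda/\kappa)^L=2L^6\kappa^L$. Summing geometric series gives the bounds of part 1 on that ball. The quantities are holomorphic there, so Cauchy's estimates on complex lines bound their derivatives, with no dependence on $n$ or $N$.

At $\theta^\circ$ we have $w_j=|w_j|v_j$ with $|w_j|\in[L^{-2},L^2]$ for $j\le2L$. Consider

$$w_i\Pi w_j^T=\sum_l\lambda^{2l}w_{i+l}Qw_{j+l}^T.$$

The terms with $l\ge L$ total $\tilde O(\kappa^L)$. The others vanish if $i\ne j$. If $i=j$ they telescope, because $|w_k|^2q_k=|w_k|^2p_k-\lambda^2|w_{k+1}|^2p_{k+1}$. This proves part 2.

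By the same expansion, the direction $\dot Q=\sum_{k<L}x_k(v_k^Tv_0+v_0^Tv_k)$ gives

$$\dot a_k=(1+\delta_{k0})|w_k||w_0|x_k+\tilde O(\kappa^L|x|).$$

The directions $\dot P=\sum x_{ij}v_i^Tv_j$ and $\dot m=\sum x_iv_i^T$ give $\dot b_{ij}=|w_i||w_j|x_{ij}$ and $\dot e_i=|w_i|x_i$. This proves part 3. ∎

If $\xi,\xi'\in\{X_i,W_i,V_i\}$, part 1 shows that column $j$ of $C_\xi$ is $\tilde O(\bar\lambda^{|i-j|})$. Hence, for every matrix $F$ and vector $x$,

$$|C_\xi FC_{\xi'}^T|=\tilde O(\|F\|_-),\qquad|C_\xi x|=\tilde O(\kappa^{-i}\|x\|_-).\tag{10}$$

### A.3 The Random Start and the First Iteration

For Gaussian $U$ we use the following published result.

**Lemma 2** (Bandeira, Boedihardjo, & van Handel, 2023, Theorem 2.10) *Let $F=F_0+\sum_ig_iF_i$, with self-adjoint $p\times p$ matrices $F_i$ and independent standard Gaussians $g_i$. Let $F_{\rm free}=F_0\otimes1+\sum_iF_i\otimes s_i$, with free standard semicircular elements $s_i$. Put $\sigma^2=\|\sum_{i\ge1}F_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $F$. With probability at least $1-e^{-x^2}$, every eigenvalue of $F$ lies within $O(\sqrt{v\sigma}(\log p)^{3/4}+vx)$ of the spectrum of $F_{\rm free}$. The implied constant is universal.*

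**Lemma 3** *With probability at least $1-\exp(-n^{1/3})$, there are orthonormal rows $v_0=H/h,v_1,\dots,v_{3L}$ and a matrix $U^\circ$ such that*

$$|U-U^\circ|\le n^{-1/5},\qquad v_jU^\circ=v_{j+1}\ \ (j<3L),\qquad\|(U^\circ)^j\|\le2L^3\ \ (j\le L).$$

*In particular, $\theta_0$ is within $\epsilon^2$ of a delay line of variance $h^2+R_0$.*

*Proof.* We first show that $\|U^j\|\le L^3$ for $j\le L$. This is trivial for orthogonal $U$. For Gaussian $U$, apply Lemma 2 to the self-adjoint dilation of $\zeta I-U$, for $\zeta\in\mathbb C$. Here $\sigma=1$ and $v^2=2/n$.

Realize $s_{ij}=\ell_{ij}+\ell_{ij}^*$ by isometries $\ell_{ij}$ with orthogonal ranges. The free version of $U$ is then $U_{\rm free}=I_1+I_2^*$, where

$$I_1=n^{-1/2}\sum_{i,j}\mathbf e_i\mathbf e_j^T\otimes\ell_{ij},\qquad I_2=n^{-1/2}\sum_{i,j}\mathbf e_j\mathbf e_i^T\otimes\ell_{ij}.$$

These are isometries with $I_2^*I_1=1/n$, so

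$$\zeta(\zeta-U_{\rm free})=(\zeta-I_2^*)(\zeta-I_1)-1/n.$$

It follows that $\|(\zeta-U_{\rm free})^{-1}\|\le2L^2$ when $|\zeta|\ge1+1/L$.

Take $x=n^{1/4}$ and a $1/n$-net of the annulus $1+1/L\le|\zeta|\le3$. Except with probability $O(n^2e^{-\sqrt n})$, we have $\|U\|\le3$ and $\|(\zeta-U)^{-1}\|\le3L^2$ on the whole annulus. Cauchy's formula on its inner circle gives the claim.

Next, let $v_{j+1}$ be the normalized component of $v_jU$ orthogonal to $v_0,\dots,v_j$. Condition on $v_0U,\dots,v_{j-1}U$. Then $v_jU$ is either $\mathcal N(0,I/n)$ or uniform on the unit sphere orthogonal to those rows. Except with probability $e^{-\Omega(\sqrt n)}$, its length is within $n^{-1/4}/3$ of one and its projection on $v_0,\dots,v_j$ has length at most $n^{-1/4}/3$. In that case $|v_jU-v_{j+1}|\le n^{-1/4}$. Set

$$U^\circ=U+\sum_{j<3L}v_j^T(v_{j+1}-v_jU),$$

and bound its powers by (9). ∎

**Lemma 4** *On the event of Lemma 3, $\theta_1$ is within $\tilde O(\epsilon)$ of a delay line of variance one.*

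*Proof.* All model quantities are evaluated at $\theta_0$. We write $\approx$ for equality up to $\tilde O(\epsilon)$, in operator norm for $\Psi$ and in Frobenius norm otherwise. Put

$$\nu=h^2+R_0,\qquad\gamma=(1-\nu)/\nu^2,\qquad\pi_j=1+\gamma h^2\lambda^{2j}.$$

Then

$$\nu^2\pi_0=h^2+\nu R_0,\qquad\pi_0+\gamma R_0=1/\nu,\qquad\pi_{j+1}=\lambda^2\pi_j+q.\tag{11}$$

In particular, every $\pi_j$ lies between the positive constants $\pi_0$ and $1$.

We have $\mu=0$, and $\|\Sigma-\nu I\|_\kappa=\tilde O(\epsilon)$ by Lemma 1. Hence $\|\Omega-\gamma I\|_-$ and $\|u\|_-$ are $\tilde O(\epsilon)$.

Let $o_k=HA^k$. The stationary value of $\mathrm{Cov}[X_i,Y_{i+k}]$ is $c_k=\Pi o_k^T$ for $k\ge0$, and $c_k=A^{-k}\Pi H^T$ for $k<0$. Apply (6) and (10). The $O(L)$ time steps near the two ends contribute $\tilde O(1/N)$ to each average, and lags beyond $L$ are negligible. Therefore

$$\Psi\approx\Pi+\gamma\sum_{|k|<L}c_kc_k^T,\qquad\overline{VX^T}\approx\gamma R_0c_0^T,\qquad\overline{V^2}\approx R_0+\gamma R_0^2,$$

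$$\overline{WX^T}\approx\gamma q\sum_{k=1}^{L-1}o_{k-1}^Tc_k^T,\qquad\overline{WW^T}\approx qI+\gamma q^2\sum_{k=1}^{L-1}o_{k-1}^To_{k-1}.$$

We have $\|\Psi^{-1}\|=\tilde O(1)$. Indeed, $\hat{\mathrm E}[X_iX_i^T]$ dominates the conditional covariance of $X_i$ given all other variables, whose inverse is at most $q^{-1}(I+A^TA)+H^TH/R_0$.

By Lemma 1, $o_jc_k\approx h^2\lambda^{2j}\delta_{jk}$ for $0\le j<L$ and $|k|<L$. Thus $o_j\Psi\approx\pi_jc_j^T$, and so $c_j^T\Psi^{-1}\approx o_j/\pi_j$. Define

$$D=I+\sum_{j<2L}\Big(\frac{\pi_j}{\pi_{j+1}}-1\Big)v_j^Tv_j\;\approx\;I+\gamma q\sum_{k=1}^{L-1}\frac{o_{k-1}^To_{k-1}}{\pi_k}.$$

Substituting into (7), and using (11) and $\mathrm{Cov}[X_0,Y_k]=o_k^T$, gives

$$\theta_1\approx\Big(\lambda DU^\circ,\ \frac{H}{\nu\pi_0},\ qD,\ \frac{R_0}{\nu\pi_0},\ 0,\ I+\sum_{j\le2L}(\pi_j-1)v_j^Tv_j\Big).$$

The right side has $p_j=\pi_j$, $\lambda_j=\lambda\pi_j/\pi_{j+1}$ and $q_j=q\pi_j/\pi_{j+1}$. By (11), it satisfies $p_j=\lambda_j^2p_{j+1}+q_j$ and has variance one.

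It remains to bound the powers of $DU^\circ$. For $k\le2L$ and $l<L$, the row $v_k(DU^\circ)^l$ is a bounded multiple of $v_{k+l}$. Hence $\|(D-I)U^\circ(DU^\circ)^l\|=O(1)$. Now (9) gives $\|(DU^\circ)^j\|=O(L^4)\le L^6$ for $j\le L$. ∎

### A.4 Proof of Theorem 1

Let $\theta^\circ$ be the delay line of Lemma 4. We analyze one iteration from an arbitrary $\theta$ with $|\theta-\theta^\circ|\le\rho$. By Lemma 1,

$$a,\ b,\ e,\ \|\Sigma-I\|_\kappa,\ \|\mu\|_+=\tilde O(\rho),\qquad\|\Sigma^{-1}\|_\kappa\le2.\tag{12}$$

**Coordinates** Give symmetric matrices the inner product $\langle F,F'\rangle_*=\frac12\mathrm{tr}(\Sigma_*^{-1}F\Sigma_*^{-1}F')$. Define the linear map $\Xi$ by requiring $\mathcal T_1\Xi b'$ to be the orthogonal projection of $\mathcal T_2b'$ onto the range of $\mathcal T_1$. We claim that

$$\|\Xi\|=\tilde O(1/N).\tag{13}$$

Let $x=\Xi b'$. For each $k<L$, the $k$th diagonal of $\Sigma_*^{-1}(\mathcal T_1x-\mathcal T_2b')\Sigma_*^{-1}$ sums to zero. In the weighted norms formed with $\lambda$ in place of $\kappa$,

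$$\|\Sigma_*^{-1}-I\|_\lambda=\tilde O(\epsilon),\qquad\|\mathcal T_1x\|_\lambda=\tilde O(|x|),\qquad\|\mathcal T_2b'\|_+=\tilde O(|b'|).$$

Dividing the $k$th equation by $\lambda^k$ therefore gives $(N-k)x_k=\tilde O(N\epsilon|x|+|b'|)$. This proves (13).

Define

$$E=\mathcal T_1(a-a_*)+\mathcal T_2(b-b_*),\qquad r_1=a-a_*+\Xi(b-b_*),\qquad r_2=(b-b_*,\,e).$$

Then $E=\mathcal T_1r_1+(\mathcal T_2-\mathcal T_1\Xi)(b-b_*)$ is an orthogonal decomposition. Hence

$$2\mathcal F:=\langle E,E\rangle_*+\hat\mu^T\Sigma_*^{-1}\hat\mu=N\,r_1^TB_1r_1+r_2^TB_2r_2,\tag{14}$$

where $B_1,B_2$ are positive semidefinite, have norm $O(1)$, and do not depend on $\theta$. We will need no lower bound on their eigenvalues.

Define the *forces* $f_j=B_jr_j$, and put

$$f=|f_1|+|f_2|,\qquad\mathcal E=r_1^Tf_1+r_2^Tf_2,\qquad s=\rho f+\tau.$$

The matrix $\mathcal T_1r_1$ has fewer than $2L$ nonzero diagonals, each constant and of length at least $N/2$. Its squared operator norm is therefore $\tilde O(r_1^TB_1r_1)$. Bounding the other summand of $E$ by its Frobenius norm, and using (12), we get

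$$\|E\|^2+|\hat\mu|^2=\tilde O(\mathcal E),\qquad\mathcal E=\tilde O(\rho f),\qquad f=\tilde O(\rho).\tag{15}$$

So terms quadratic in the misfit are small relative to the force.

**The Gradient** We have $\Sigma=\Sigma_*+E+Z_1+Z_2$ and $\|\bar y\mu^T\|_-\le\|\bar y\|_-\|\mu\|_+$. By Definition 1, Lemma 1 and (15), the middle factor of $\Omega$ is $-E+\tilde O(s)$ in $\|\cdot\|_-$. Replacing $\Sigma^{-1}$ by $\Sigma_*^{-1}$ in $\Sigma^{-1}E\Sigma^{-1}$ or in $\Sigma^{-1}\hat\mu$ costs $\tilde O(\mathcal E+\tau)$ in operator norm. Thus

$$\|\Omega+\Sigma_*^{-1}E\Sigma_*^{-1}\|_-=\tilde O(s),\qquad\|u+\Sigma_*^{-1}\hat\mu\|_-=\tilde O(s).\tag{16}$$

In particular, $\|\Omega\|_-$ and $\|u\|_-$ are $\tilde O(\rho)$.

In the norm $\|\cdot\|_+$, the derivatives of $E$ and $\hat\mu$ are $\tilde O(N|\Delta_1|+|\Delta_2|)$. Those of $Z_1,Z_2,z$ are smaller by a factor $\tau$. By (5) and (16),

$$\dot{\mathcal L}=-\dot{\mathcal F}+\tilde O\big(s(N|\Delta_1|+|\Delta_2|)\big).$$

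By Lemma 1 and (13), the derivative of $r_1$ is $J_1+\tilde O(\rho)$ in the first block and $\tilde O(1/N)$ in the second. The derivative of $r_2$ is $\tilde O(1)$ in the first block and $J_2+\tilde O(\rho)$ in the second. Differentiating (14) now gives

$$N^{-1}\nabla_1\mathcal L=-J_1^Tf_1+\tilde O(s),\qquad\nabla_2\mathcal L=-J_2^Tf_2+\tilde O(|f_1|+s).\tag{17}$$

**The Step** Apply (6) with $\xi=\xi'=X_i$. The term containing $\Omega$ is $\tilde O(\rho)$ by (10). The terms containing $\mathrm E[X_i]$, and the difference $\mathrm{Var}[X_i]-\Pi$, have operator norm $\tilde O((\bar\lambda/\kappa)^i)$, so they average to $\tilde O(1/N)$. Hence $\|\Psi-\Pi(\theta^\circ)\|=\tilde O(\rho)$ in both regressions on the state.

With $Q,R,P,\Pi$ evaluated at $\theta^\circ$, define

$$\mathcal M_1(A',H',Q',R')=(QA'\Pi^{-1},\,RH'\Pi^{-1},\,2QQ'Q,\,2R^2R'),$$

$$\mathcal M_2(m',P')=(Pm',\,2PP'P).$$

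These operators are positive definite. They and their inverses are $\tilde O(1)$, since $\Pi\succeq Q$.

The quadratic term in (7) is $\tilde O((f+\tau)^2)=\tilde O(s)$. So by (7), (8) and (17), the EM step $\Delta=\theta^+-\theta$ satisfies

$$\Delta_1=-\mathcal M_1J_1^Tf_1+\tilde O(s),\quad\Delta_2=-\mathcal M_2J_2^Tf_2+\tilde O(|f_1|+s),\quad|\Delta|=\tilde O(f+\tau).\tag{18}$$

The segment from $\theta$ to $\theta^+$ stays within $\tilde O(\rho)$ of $\theta^\circ$, so the estimates on the derivatives of $r_1,r_2$ hold along it. With $M_j=J_j\mathcal M_jJ_j^T$, we obtain

$$r_1^+=r_1-M_1B_1r_1+\tilde O(s),\qquad r_2^+=r_2-M_2B_2r_2+\tilde O(|f_1|+s).\tag{19}$$

By part 3 of Lemma 1, both $M_j$ and $M_j^{-1}$ are $\tilde O(1)$.

**No Overshoot** We claim that the eigenvalues of $M_j^{1/2}B_jM_j^{1/2}$ lie in $[0,3/2]$. Consider any direction $\Delta$ at $\theta^\circ$. Up to errors $\tilde O(\rho(N|\Delta_1|^2+|\Delta_2|^2))$:

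- The Fisher information of $Y$, which is $\frac12\mathrm{tr}\big((\Sigma^{-1}\dot\Sigma)^2\big)+\dot\mu^T\Sigma^{-1}\dot\mu$, equals $N\dot r_1^TB_1\dot r_1+\dot r_2^TB_2\dot r_2$. Here we use Lemma 1 and $|F|\le\sqrt N\|F\|_\kappa$.
- The Fisher information of $(X,Y)$, which is the sum of those of the three regressions, equals $N\Delta_1^T\mathcal M_1^{-1}\Delta_1+\Delta_2^T\mathcal M_2^{-1}\Delta_2$.

The first cannot exceed the second. Taking one block at a time gives $J_j^TB_jJ_j\preceq\frac32\mathcal M_j^{-1}$. The claim follows, because $M_j^{1/2}B_jM_j^{1/2}$ and $\mathcal M_j^{1/2}J_j^TB_jJ_j\mathcal M_j^{1/2}$ have the same nonzero eigenvalues.

**A Lyapunov Function** The path length of gradient descent on a quadratic can be bounded one eigendirection at a time (see Gupta, Balakrishnan, & Ramdas, 2021). We use a form of this idea that tolerates the errors in (19).

Let the orthogonal matrix $O_j$ diagonalize $M_j^{1/2}B_jM_j^{1/2}$. Let $\|x\|_{(j)}$ be the $\ell_1$ norm of $O_j^TM_j^{-1/2}x$. The dimension is $O(L^2)$, so this norm is within a factor $\tilde O(1)$ of the Euclidean norm. Since $|1-y|\le1-y/3$ on $[0,3/2]$,

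$$\|x-M_jB_jx\|_{(j)}\le\|x\|_{(j)}-\tfrac13\|M_jB_jx\|_{(j)}.$$

By (19), there is $\Lambda=L^\beta$, with $\beta$ independent of $\alpha$, such that

$$\|r_1^+\|_{(1)}\le\|r_1\|_{(1)}-|f_1|/\Lambda+\Lambda s,$$

$$\|r_2^+\|_{(2)}\le\|r_2\|_{(2)}-|f_2|/\Lambda+\Lambda(|f_1|+s).$$

Put $\Phi=2\Lambda^2\|r_1\|_{(1)}+\|r_2\|_{(2)}$. Choosing $\alpha$ so that $6\Lambda^4\rho\le1$, we get

$$\Phi^+\le\Phi-f/\Lambda+3\Lambda^3s\le\Phi-f/(2\Lambda)+3\Lambda^3\tau.\tag{20}$$

**Induction** By Lemmas 1 and 4, $\Phi(\theta_1)$ and $|\theta_1-\theta^\circ|$ are $\tilde O(\epsilon)$. Suppose that $\theta_1,\dots,\theta_t$ lie within $\rho$ of $\theta^\circ$, where $t\le T$. Summing (20) and using $t\tau\le\epsilon$ gives

$$\sum_{k=1}^tf(\theta_k)=\tilde O(\epsilon).$$

By (18), $|\theta_{t+1}-\theta^\circ|=\tilde O(\epsilon)=\tilde O(\rho^2)\le\rho$. So the induction runs through $T$, and (2) follows from (12). Finally, by (14),

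$$|\Sigma-\Sigma_*|^2+|\mu|^2=\tilde O\big(N(\mathcal E+\tau^2)\big).$$

By (15), the sum of these quantities over $t\le T$ is $\tilde O(N\rho\epsilon)\le N/L$. This proves (3). ∎

### A.5 Proofs of Theorems 2, 3 and 4

Take $c=1/(20\alpha)$. If two Gaussians have covariances at least $I/4$, the formula for their symmetrized divergence gives

$$\mathrm{KL}\big(\mathcal N(\mu',\Sigma')\,\|\,\mathcal N(\mu,\Sigma)\big)\le8\big(|\Sigma-\Sigma'|^2+|\mu-\mu'|^2\big).\tag{21}$$

**Proof of Theorem 2** Let $L=\lfloor n^{1/(10\alpha)}\rfloor$ and $\tau=\kappa^{L/2}$. Then $T\ge\exp(n^c)$ for large $n$.

Apply Lemmas 1 and 3 to the true system, with $\lambda_*$ in place of $\lambda$. It lies within $\epsilon^2$ of a delay line of variance one. Its coordinates $a,b$ are therefore $\tilde O(\epsilon^2)$, and its omitted terms have operator norm $\tilde O(\kappa^L)\le\tau$. Passing from scale $\lambda_*$ to scale $\lambda\ge\lambda_*$ only shrinks the coordinates. So the data have a short-range part $\Sigma_*$, with $\|S-\Sigma_*\|\le\tau$ and $\bar y=0$.

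By (2), (3) and (21), the errors of $\theta_1,\dots,\theta_T$ sum to at most $16N/L+16TN\tau^2\le N$. EM never decreases the likelihood (Dempster, Laird, & Rubin, 1977), so these errors are nonincreasing. The $t$th is therefore at most $N/t$. ∎

**Sampling Error** For the seasonal system, let $\delta=\sqrt{d\log N/K}$. Suppose $\delta\le1$ and $d$ is large. By Bernstein's inequality and a union bound, with probability at least $1-\exp(-d^{1/3})$ every entry of $\bar y$ and $S$ is within $\delta$ of its expectation. The remaining proofs take place on this event.

**Proof of Theorem 3** We may assume that the stated range of $t$ is nonempty, so that $\delta\le d^{-1/2}$. Let $L=\lfloor d^{1/(10\alpha)}\rfloor$ and $\tau=\kappa^L+\delta$. Then $\epsilon\ge d^{-1/10}\ge\tau$, and every $t$ in the range is at most $\epsilon/\tau$. By (4), the data have short-range part $I$, so (2) holds.

Since $\mathrm E|Y|^2=N$, the error of the white-noise model $\mathcal N(0,I)$ is $-\frac12\log\det\mathrm{Var}[Y]$. The conditional variance of $Y_i$ given the past is at most one. For $i\ge d$, it is at most $\mathrm E(Y_i-Y_{i-d}/4)^2=15/16$. Hence white noise has error at least

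$$\frac N4\log\frac{16}{15}>\frac N{64}.$$

By (2), the error of $\theta_t$ minus that of white noise is

$$\tfrac12\log\det\Sigma+\tfrac12\mathrm E\big[(Y-\mu)^T\Sigma^{-1}(Y-\mu)\big]-\tfrac N2\ \ge\ -\frac{3N}L.$$

For large $d$, the error of $\theta_t$ is therefore at least $N/100$. ∎

If $K=\infty$ and $n,N\ge d^{10\alpha}$, the same proof works with $L=d-1$. It then gives $\lfloor d^{-\alpha}\lambda^{-(d-1)/2}\rfloor$ iterations, which is exponential in $d$.

**Proof of Theorem 4** In the notation of Rudary et al., the true linear trend is $g=\mathbf e_1/2$, because $A^d=I/2$. CE estimates it by least squares, with the Hankel matrix $\hat\Gamma$ of sample means as design matrix.

By (4), the first $d$ rows of the true matrix $\Gamma$ form an antidiagonal matrix with entries at least $1/4$. Since $\|\hat\Gamma-\Gamma\|\le N\delta\le1/8$, the least singular value of $\hat\Gamma$ is at least $1/8$. The least-squares residual at the true $g$ has norm at most $\frac32\sqrt N\delta$. Therefore $\|\hat g-g\|_{\ell_1}\le12N\delta$.

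The remaining CE estimates are sample moments of the observations and of the residuals formed with $\hat g$. Each of their entries thus has error $O(N\delta)$.

A PLG sets $Y_i=g^T(Y_{i-d},\dots,Y_{i-1})^T+\eta_i$. The noise $\eta_i$ has mean zero and variance $\sigma^2$, has covariance $C$ with those $d$ observations, and is uncorrelated with earlier ones. Each new mean or covariance entry is therefore a combination of earlier entries, plus one of $0$, $C_j$ or $2g^TC+\sigma^2$. For both $g$ and $\hat g$, the absolute weights in this combination sum to at most $3/4$. By induction, all entries computed from the estimates have error $O(N\delta)$.

Over the first $N+d$ time steps, the mean and covariance then have Frobenius error $O(N^2\delta)=O(N^3/\sqrt K)=o(1)$. The true covariance is at least $RI=I/2$, so the estimated one is at least $I/4$. The PLG's state updates compute conditional laws of this nondegenerate Gaussian, and so they are valid for $N$ steps. By (21), the error is $O(N^6/K)\le N^7/K$. ∎

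## References

Åström, K. J., & Söderström, T. (1974). Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. *IEEE Transactions on Automatic Control, 19*.

Balakrishnan, S., Wainwright, M. J., & Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics, 45*.

Bandeira, A. S., Boedihardjo, M. T., & van Handel, R. (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae, 234*.

Bengio, Y., Simard, P., & Frasconi, P. (1994). Learning long-term dependencies with gradient descent is difficult. *IEEE Transactions on Neural Networks, 5*.

Chizat, L., Oyallon, E., & Bach, F. (2019). On lazy training in differentiable programming. *NeurIPS*.

Dempster, A. P., Laird, N. M., & Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B, 39*.

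Emami, M., Sahraee-Ardakan, M., Pandit, P., Rangan, S., & Fletcher, A. K. (2021). Implicit bias of linear RNNs. *ICML*.

Ghahramani, Z., & Hinton, G. E. (1996). *Parameter estimation for linear dynamical systems*. Technical Report CRG-TR-96-2, University of Toronto.

Gupta, C., Balakrishnan, S., & Ramdas, A. (2021). Path length bounds for gradient descent and flow. *Journal of Machine Learning Research, 22*.

Hazan, E., Singh, K., & Zhang, C. (2017). Learning linear dynamical systems via spectral filtering. *NIPS*. arXiv:1711.00946.

Hefny, A., Downey, C., & Gordon, G. J. (2015). Supervised learning for dynamical system learning. *NIPS*. arXiv:1505.05310.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J., & Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. *NIPS*. arXiv:1609.00978.

Li, Z., Han, J., E, W., & Li, Q. (2021). On the curse of memory in recurrent neural networks: Approximation and optimization analysis. *ICLR*.

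Rudary, M., Singh, S., & Wingate, D. (2005). Predictive linear-Gaussian models of stochastic dynamical systems. *UAI*. arXiv:1207.1416.

Shumway, R. H., & Stoffer, D. S. (1982). An approach to time series smoothing and forecasting using the EM algorithm. *Journal of Time Series Analysis, 3*.

Xu, L., & Jordan, M. I. (1996). On convergence properties of the EM algorithm for Gaussian mixtures. *Neural Computation, 8*.
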